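\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\newcommand{\ip}[2]{\left\langle #1,\,#2\right\rangle}

\title{A Kadison--Singer Theorem for Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Kadison--Singer theorem for sums of absolute values. If positive semidefinite matrices $P_i$ sum to at most the identity and have traces at most $\delta$, then there are signs $\sigma_i$ with
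$|\sum_i\sigma_i|\tr(P_iM)||\le C\sqrt\delta\,\norm{M}_*$
for every Hermitian $M$. Up to the constant, the Marcus--Spielman--Srivastava solution of Weaver's problem is the case $M\succeq0$.
It follows that the rows of a real or complex $m\times n$ matrix with $A^*A\preceq mI$ and squared row norms at most $Kn$ can be partitioned into blocks of $O(Kn/\eps^2)$ rows, each of which reproduces all normalized $\ell_1$ distances between intensity measurements up to an additive error $\eps$. The order $n/\eps^2$ is optimal.
If $A$ also has the growth and range properties of Aravkin, Burke and He, and $\eps$ is small, then $\ell_1$ phase retrieval from any one block corrects nearly the same fraction of adversarial outliers as the whole matrix. If rows may be rescaled, those two properties alone imply that $O(n)$ rows suffice. We also discretize bounded continuous Parseval frames with $O(n)$ equally weighted points and almost no loss of phase retrieval stability. All results are existence statements.
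\end{abstract}

\section{Introduction}
In phase retrieval one seeks a vector $x\in\F^n$, $\F\in\{\R,\mathbb C\}$, from the magnitudes $|a_i^*x|$, where $a_1^*,\dots,a_m^*$ are the rows of a known matrix $A$. When some observations are grossly wrong, a standard estimator is a solution of
\begin{equation}\label{eq:fp}
\min_x f_p(x):=\norm{|Ax|^p-b}_1,\qquad p\in\{1,2\}.
\end{equation}

Aravkin, Burke and He \cite{ABH} built a theory of \eqref{eq:fp} on the model of decoding by linear programming \cite{CT}. They isolated two conditions, the Absolute Growth Property ($p$-AGP) and the Absolute Range Property ($p$-ARP), which together give exact recovery and sharpness for every sufficiently small set of outliers. They verified both for real Gaussian matrices with $O(n)$ rows. Huang, Li and Xu \cite{HLX} later found the sharp Gaussian outlier fractions. Other random ensembles are studied, under moment or small-ball hypotheses, in \cite{DR,HL}.

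These results leave open whether the measurement count $O(n)$ is a feature of special distributions. Suppose a large collection of available measurements does robust phase retrieval. Must $O(n)$ of them do it equally well? Freeman and Ghoreishi \cite{FG} studied the corresponding discretization problem for stability. For linear measurements the answer comes from the solution of the Kadison--Singer problem by Marcus, Spielman and Srivastava \cite{MSS}: a tight frame of short vectors splits into nearly tight frames of linear size. That theorem says nothing about magnitudes. A union of orthonormal bases splits perfectly into those bases, and for $n\ge2$ none of them does phase retrieval.

\medskip\noindent
{\bf Contributions.}
Our main result (Theorem \ref{thm:signs}) states that if $P_i\succeq0$, $\sum_iP_i\preceq I$ and $\tr P_i\le\delta$, then one choice of signs satisfies
\begin{equation}\label{eq:main}
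\Big|\sum_{i=1}^m\sigma_i\,|\tr(P_iM)|\Big|\le C\sqrt\delta\,\norm{M}_*
\qquad\text{for all Hermitian }M.
\end{equation}
For $M\succeq0$ the inner absolute values disappear, and \eqref{eq:main} becomes $\norm{\sum\sigma_iP_i}\le C\sqrt\delta$. This is the theorem of \cite{MSS}, extended to higher rank in \cite{Br}. Phase retrieval needs the indefinite matrices $M=xx^*-yy^*$.

We apply \eqref{eq:main} with the Gaussian hypothesis replaced by a deterministic bound, in which $K\ge1$:
\[
\mathrm{B:}\qquad A^*A\preceq mI\quad\text{and}\quad\norm{a_i}^2\le Kn\ \text{ for all }i .
\]
Under Assumption B the rows split into blocks of size $O(Kn/\eps^2)$, each of which reproduces the phaseless geometry of $A$ (Theorem \ref{thm:partition}). If $A$ has $p$-AGP and $p$-ARP, then for small $\eps$ every block has them too, with almost the same constants and outlier fraction (Theorem \ref{thm:inherit}). Assumption B can be dropped if one block is enough and rows may be rescaled (Theorem \ref{thm:general}). Theorem \ref{thm:frame} solves the stable discretization problem for bounded continuous Parseval frames, with equal weights and an arbitrarily small loss in the stability constant.

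The closest earlier results concern sparsification. Batson, Spielman and Srivastava \cite{BSS} preserve a quadratic form with $O(n/\eps^2)$ weighted terms. Reis and Rothvoss \cite{RR} preserve the $\ell_1$ norm on a $d$-dimensional subspace with $O_\eps(d)$ weighted terms, and Dai and Kosov \cite{DK} do the same for exponents between $1$ and $2$. The matrices $M$ in \eqref{eq:main} form a space of dimension about $n^2$. Thus $\ell_1$ sparsification keeps on the order of $n^2$ terms, which cannot be improved for relative error; see Aubrun and Lancien \cite{AL}. We measure the error in trace norm and need only $O(n)$ terms, with no weights under Assumption B.

Two ingredients of the proof are borrowed. The rounding step (Lemma \ref{lem:round}) and its proof are Karingula and Lovett's form \cite{KL} of the total variation method of Guo, Fang and Lu \cite{GFL}. Lemma \ref{lem:density} tilts a Gaussian measure by a determinant and uses a matrix-weighted Poincar\'e inequality of the kind studied in \cite{CE}. That combination comes from work of Akbas and Sra on matrix discrepancy \cite{AS}, and we claim no novelty for the resulting proof of the case $M\succeq0$. What we add is that polarization, a classical rearrangement \cite{BS}, inserts absolute values between these two steps without changing the quantities that control the rounding. All three lemmas are proved in full.

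Section 2 introduces the property that a block must have and outlines the argument. Section 3 derives exact recovery from that property, and Section 4 constructs the blocks. Sharpness and stability are treated in Section 5. The technical lemmas are proved in the appendix.

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean and operator norms, and $\norm{\cdot}_F$ and $\norm{\cdot}_*$ for the Frobenius and trace norms. Hermitian means symmetric when $\F=\R$. The constants $C,C_1,C_2,\dots$ are universal. Absolute values and powers of vectors are taken entrywise. For $J\subseteq[m]$, $h_J$ and $A_J$ are the restrictions of a vector and a matrix to the rows in $J$. We put $\av_Jh=|J|^{-1}\sum_{i\in J}h_i$ and $\av=\av_{[m]}$. The standard Gaussian measure is $\gamma$, and $\TV$ is total variation distance, with values in $[0,1]$. Finally,
\[
Z^{(p)}(x,y):=\big||Ax|^p-|Ay|^p\big|,\qquad
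\phi_1(x,y):=\min_{\omega\in\F,\,|\omega|=1}\norm{x-\omega y},\qquad
\phi_2(x,y):=\norm{xx^*-yy^*}_F .
\]

\section{The Roadmap}
We first recall the two properties from \cite{ABH}. We allow complex entries and do not need the restriction $\mu_2<2\mu_1$ made there.

\begin{definition}[$p$-AGP and $p$-ARP]
The matrix $A$ has $p$-AGP with constants $0<\mu_1\le\mu_2$ if
\[
\mu_1\phi_p(x,y)\le\av Z^{(p)}(x,y)\le\mu_2\phi_p(x,y)\qquad\forall\,x,y .
\]
It has $p$-ARP of order $L$ for $\psi\in(0,1)$ if
\[
\|Z^{(p)}(x,y)_T\|_1\le\psi\,\|Z^{(p)}(x,y)_{T^c}\|_1\qquad\forall\,x,y\text{ and }|T|\le L .
\]
\end{definition}

A set of rows inherits both properties once it satisfies the following condition.

\begin{definition}[Absolute Discrepancy Property (ADP)]
A nonempty set $J\subseteq[m]$ has ADP with tolerance $\eps\in(0,1)$ if, for all Hermitian $M$, all $x,y$, all $t\ge0$ and $p=1,2$,
\begin{align}
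\big|\av_J|a_i^*Ma_i|-\av|a_i^*Ma_i|\big|&\le\eps\norm{M}_*,\label{eq:adp1}\\
\big|\av_J\mathbf 1\{Z^{(p)}_i(x,y)>t\}-\av\mathbf 1\{Z^{(p)}_i(x,y)>t\}\big|&\le\eps.\label{eq:adp2}
\end{align}
\end{definition}

Condition \eqref{eq:adp2} alone could be obtained by random sampling, but \eqref{eq:adp1} cannot. If the rows are many copies of the vectors $\sqrt n\,e_j$, a random sample of $O(n)$ rows is likely to miss some $j$, and then \eqref{eq:adp1} fails for $M=e_je_j^*$. The next example bounds the size of any set with ADP, however it is chosen.

\begin{example}\label{ex:lower}
Take the $m=n(n-1)$ rows $\sqrt{n/2}\,(e_j\pm e_l)$, $j<l$, so that B holds with $K=1$. Let $|J|=k$. Some coordinate $j$ occurs in $D\ge2k/n$ rows of $J$. Let $U$ be the set of other coordinates occurring in those rows, so $|U|\le D$. Put $v=|U|^{-1/2}\mathbf 1_U$ and $M=\frac12(e_jv^T+ve_j^T)$. Then $\norm M_*=1$, and $M=xx^T-yy^T$ for $x,y=\frac12(e_j\pm v)$. Moreover,
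\[
\av_J|a_i^*Ma_i|=\frac{Dn}{2k\sqrt{|U|}}\ge\sqrt{\frac n{2k}},\qquad
\av|a_i^*Ma_i|=\frac{\sqrt{|U|}}{n-1}\le\frac1{\sqrt{n-1}} .
\]
Hence \eqref{eq:adp1} forces $k\ge n/(8\eps^2)$ whenever $n-1\ge\eps^{-2}$.
\end{example}

To prove \eqref{eq:main} we construct a probability density with two features. It depends only weakly on each coordinate, relative to Gaussian measure, and it is supported where a one-sided version of the desired inequality holds. Polarization keeps the first feature and puts absolute values into the second. Rounding two independent copies in opposite directions then gives signs that satisfy both sides. The whole program is
\[
\text{one-sided density}\ \overset{\text{Lem \ref{lem:polar}}}{\Longrightarrow}\
\text{absolute values}\ \overset{\text{Lem \ref{lem:round}}}{\Longrightarrow}\ \eqref{eq:main},
\]
\[
\text{B}\ \overset{\text{Thm \ref{thm:partition}}}{\Longrightarrow}\ \text{ADP},\qquad
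\text{ADP}+p\text{-AGP}+p\text{-ARP}\ \overset{\text{Thm \ref{thm:inherit}}}{\Longrightarrow}\
x_*\text{ minimizes }f_p\text{ on the block}.
\]

\section{Global minimization under ADP}
In this section $A^*A\preceq mI$, and $J$ has ADP with tolerance $\eps$. Set
\[
\eps_1:=\sqrt{2\eps},\qquad \eps_2:=\sqrt2\,\eps,\qquad f_{p,J}(x):=\frac1{|J|}\norm{|A_Jx|^p-b}_1 .
\]

\begin{lemma}\label{lem:mean}
For $p\in\{1,2\}$ and all $x,y$, the vector $Z=Z^{(p)}(x,y)$ satisfies $|\av_JZ-\av Z|\le\eps_p\phi_p(x,y)$.
\end{lemma}
\begin{proof}
For $p=2$, apply \eqref{eq:adp1} to $M=xx^*-yy^*$. It has rank at most two, so $\norm M_*\le\sqrt2\norm M_F$.

For $p=1$ we may assume $\phi_1(x,y)=1$. Then $Z_i\le|a_i^*h|$ for a unit vector $h$, so $\av Z^2\le1$ and, by \eqref{eq:adp1}, $\av_JZ^2\le2$. Write $Z=\min(Z,\tau)+(Z-\tau)_+$. Integrating \eqref{eq:adp2} over $t\in[0,\tau]$ gives, for either value of $p$,
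\begin{equation}\label{eq:trunc}
|\av_J\min(Z,\tau)-\av\min(Z,\tau)|\le\eps\tau .
\end{equation}
Since $(Z-\tau)_+\le Z^2/(4\tau)$, both averages of $(Z-\tau)_+$ lie in $[0,1/(2\tau)]$. Now take $\tau=(2\eps)^{-1/2}$.
\end{proof}

\begin{theorem}\label{thm:inherit}
Suppose in addition that $A$ has $p$-AGP with constants $\mu_1,\mu_2$ and $p$-ARP of integer order $L=sm$ for $\psi$. Assume that $\eps<s$ and $\psi':=\psi+2\eps_p/\mu_1<1$. Then $A_J$ has $p$-AGP with constants $\mu_1-\eps_p$ and $\mu_2+\eps_p$, and $p$-ARP of order $(s-\eps)|J|$ for $\psi'$.

If $|A_Jx_*|^p-b$ has at most $(s-\eps)|J|$ nonzero entries, then the global minimizers of $f_{p,J}$ are exactly the vectors $\omega x_*$ with $|\omega|=1$.
\end{theorem}
\begin{proof}
The growth property follows from Lemma \ref{lem:mean}. Fix $x,y$ and let $Z=Z^{(p)}(x,y)$. Let $T_0$ index the $L$ largest entries of $Z$, and let $\tau$ be the smallest of these entries. For $T\subseteq J$ with $|T|\le(s-\eps)|J|$, inequality \eqref{eq:trunc} and $p$-ARP give
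\[
\frac{\|Z_{J\setminus T}\|_1}{|J|}\ge\av_J\min(Z,\tau)-(s-\eps)\tau
\ge\av\min(Z,\tau)-s\tau=\frac{\|Z_{T_0^c}\|_1}{m}\ge\frac{\av Z}{1+\psi}.
\]
By Lemma \ref{lem:mean} and $p$-AGP, $\av_JZ\le(1+\eps_p/\mu_1)\av Z$. Therefore $\norm{Z_J}_1\le(1+\psi')\|Z_{J\setminus T}\|_1$, which is the range property for $A_J$.

Now take $y=x_*$ and let $T$ be the support of the residual. The triangle inequality and the two properties just proved yield
\begin{equation}\label{eq:growth}
f_{p,J}(x)-f_{p,J}(x_*)\ge\frac{\|Z_{J\setminus T}\|_1-\norm{Z_T}_1}{|J|}\ge\kappa\,\phi_p(x,x_*),
\qquad\kappa:=\frac{1-\psi'}{1+\psi'}(\mu_1-\eps_p)>0 .
\end{equation}
The right side vanishes only at the vectors $\omega x_*$, where $f_{p,J}$ equals $f_{p,J}(x_*)$.
\end{proof}

\section{Assumption B $\Longrightarrow$ ADP}
\subsection{Signs}
Three lemmas are needed. We state them here and prove them in Section \ref{sec:app}. Call $F:\R^k\to[0,\infty)$ an \emph{$\eta$-density} if it is locally Lipschitz, $F$ and $\nabla F$ grow at most polynomially, and
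\[
\int F\,d\gamma=1,\qquad\int|\partial_jF|\,d\gamma\le\eta\quad(1\le j\le k).
\]

\begin{lemma}\label{lem:density}
Let $P_1,\dots,P_m$ be real positive semidefinite matrices with $\sum P_i\preceq I$ and $\tr P_i\le\delta$, where $\delta>0$. There is a $2\sqrt\delta$-density $f$ on $\R^m$ such that $\sum y_iP_i\preceq2\sqrt\delta\,I$ whenever $f(y)>0$.
\end{lemma}

\begin{lemma}\label{lem:polar}
Let $F$ be an $\eta$-density on $\R^m\times\R^m$, let $\mathcal T\subseteq\R^m\times\R^m$, and let $c\in\R$. Suppose that $F(r,d)>0$ implies $\ip r\theta+\ip dt\le c$ for all $(\theta,t)\in\mathcal T$. Then there is an $\eta$-density $F^*$ such that $F^*(r,d)>0$ implies $\ip r\theta+\ip d{|t|}\le c$ for all $(\theta,t)\in\mathcal T$.
\end{lemma}

\begin{lemma}[\cite{KL}]\label{lem:round}
Let $X$ be an integrable random vector in $\R^k$ whose Lebesgue density vanishes outside a convex set $\mathcal K$. If $\TV(X,X+6v_i)\le\frac13$ for $i=1,\dots,m$, then $\E X+\sum\sigma_iv_i\in\mathcal K$ for some $\sigma\in\{\pm1\}^m$.
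\end{lemma}

We can now prove the main result. Its second assertion will supply \eqref{eq:adp2}.

\begin{theorem}[Kadison--Singer with absolute values]\label{thm:signs}
Let $P_1,\dots,P_m$ be real or complex positive semidefinite matrices with $\sum P_i\preceq I$ and $\tr P_i\le\delta$, where $\delta>0$. Then \eqref{eq:main} holds for some $\sigma\in\{\pm1\}^m$.

If $\mathcal F$ is a family of subsets of $[m]$ of VC dimension at most $\delta m$, and $\delta m\ge1$, the same signs can be chosen so that $|\sum_{i\in U}\sigma_i|\le C\sqrt\delta\,m$ for all $U\in\mathcal F$.
\end{theorem}
\begin{proof}
Regarding $\mathbb C^n$ as $\R^{2n}$ doubles $\tr P_i$, $\tr(P_iM)$ and $\norm M_*$, so it suffices to treat real matrices. For $\norm M_*\le1$, let $M=M_+-M_-$ be the decomposition into positive and negative parts, and put
\[
t_i=\tr(P_iM),\qquad\theta_i=\tr\big(P_i(M_++M_-)\big).
\]
Let $\mathcal T$ be the set of all such pairs $(\theta,t)$. Each satisfies $|t|\le\theta$ and $\norm\theta_1\le1$. Set $\eta=\sqrt{8\delta}$. If $\eta>\frac15$, any signs will do, so assume $\eta\le\frac15$.

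\emph{Step 1: a density for the absolute values.} With $f$ from Lemma \ref{lem:density}, define
\[
F(r,d)=f\Big(\frac{r+d}{\sqrt2}\Big)f\Big(\frac{r-d}{\sqrt2}\Big).
\]
By rotation invariance of $\gamma$ and the product rule, $F$ is an $\eta$-density. If $F(r,d)>0$, then $\sum(r_i+d_i)P_i\preceq\eta I$ and $\sum(r_i-d_i)P_i\preceq\eta I$. Pair the first inequality with $M_+$, pair the second with $M_-$, and add. This gives $\ip r\theta+\ip dt\le\eta$ on $\mathcal T$. Let $F^*$ be the density provided by Lemma \ref{lem:polar}, and from now on let $(r,d)$ be random with law $F^*d\gamma$.

\emph{Step 2: expectations.} For a Lipschitz function $h$ and independent standard Gaussian vectors $g,g'$, the Gaussian covariance identity reads
\[
\int hF^*d\gamma-\int h\,d\gamma=\int_0^1\E\ip{\nabla h(g)}{\nabla F^*\big(\rho g+\sqrt{1-\rho^2}\,g'\big)}d\rho .
\]
Consequently
\begin{equation}\label{eq:cov}
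\Big|\E h(r,d)-\int h\,d\gamma\Big|\le\eta\sum_j\norm{\partial_jh}_\infty .
\end{equation}
In particular $|\E r_i|\le\eta$, $|\E d_i|\le\eta$ and $\E|d_i|\le\sqrt{2/\pi}+\eta\le1$.

Define the seminorm $N(d)=m^{-1}\max_{U\in\mathcal F}|\sum_{i\in U}d_i|$, with $N=0$ if no sets are given. It is $m^{-1}$-Lipschitz in each coordinate. Dudley's inequality and the covering bound for VC classes \cite[Chapter 8]{V} give $\int N\,d\gamma\le C_0\sqrt{D/m}$ for a class of VC dimension at most $D$, $D\ge1$. So \eqref{eq:cov} gives $\E N(d)\le C_0\sqrt\delta+\eta$.

\emph{Step 3: rounding.} Let $\xi$ be uniform on $[0,1]$ and independent of $(r,d)$. Put $z=N(d)+\eta\xi$ and $Y=(r,d,z)$. The density of $Y$ vanishes outside the convex set
\[
\mathcal K=\big\{(r,d,z):\ N(d)\le z,\ \ \ip r\theta+\ip d{|t|}\le\eta\ \ \forall(\theta,t)\in\mathcal T\big\}.
\]
Let $\mathbf e_i$ be the unit vector along $d_i$. The derivative along $d_i$ of the Lebesgue density of $(r,d)$ has $L_1$ norm at most $\eta+\E|d_i|\le\frac65$. A shift of $d_i$ by $\frac16$ therefore changes the law of $(r,d)$ by at most $\frac1{10}$ in total variation. When $N\ne0$, it also changes the conditional law of $z$ by at most $1/(6m\eta)\le\delta/(6\eta)\le\frac1{240}$. Hence $\TV(Y,Y\pm\frac16\mathbf e_i)\le\frac16$.

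Apply Lemma \ref{lem:round} to a pair $X=(Y,Y')$ of independent copies, the set $\mathcal K\times\mathcal K$, and the vectors $v_i=\frac1{36}(\mathbf e_i,-\mathbf e_i)$. We obtain signs for which both points $(\E r,\ \E d\pm\sigma/36,\ \E z)$ belong to $\mathcal K$. For every $(\theta,t)\in\mathcal T$ this gives
\[
\tfrac1{36}|\ip\sigma{|t|}|\le\eta-\ip{\E r}\theta-\ip{\E d}{|t|}\le3\eta,
\]
which is \eqref{eq:main}. By the triangle inequality it also gives $N(\sigma)\le36\,\E z\le36(C_0\sqrt\delta+2\eta)$.
\end{proof}

\subsection{Partitions}
We iterate Theorem \ref{thm:signs}, as is done for quadratic forms in \cite{NOU}.

\begin{theorem}[Assumption B $\Longrightarrow$ ADP]\label{thm:partition}
If $A$ satisfies Assumption B and $\eps\in(0,1)$, then $[m]$ can be partitioned into sets of size at most $CKn/\eps^2$, each of which has ADP with tolerance $\eps$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ consist of $[m]$ and the level sets $\{i:Z_i^{(p)}(x,y)>t\}$. With $\alpha=|a_i^*x|^2$ and $\beta=|a_i^*y|^2$, membership in a level set means $(\alpha-\beta)^2>t^2$ when $p=2$. When $p=1$ it means
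\[
\alpha+\beta>t^2\quad\text{and}\quad(\alpha+\beta-t^2)^2>4\alpha\beta .
\]
A class defined by a bounded number of polynomial inequalities of bounded degree in $k$ real parameters has VC dimension $O(k)$ \cite{GJ}. Here $k\le4n+1$, so $\mathcal F$ has VC dimension at most $C_1n$, with $C_1\ge1$.

Let $\mathcal H$ consist of the indicators of sets in $\mathcal F$ and the vectors $(|a_i^*Ma_i|)_i$ with $\norm M_*\le1$. By B, $0\le\av h\le1$ for all $h\in\mathcal H$. Define
\[
e(J,j)=\sup_{h\in\mathcal H}\Big|\frac{2^j}m\sum_{i\in J}h_i-\av h\Big|,\qquad\text{so that }e([m],0)=0 .
\]
Suppose $e(J,j)\le\frac12$. Then $\frac12\le2^j|J|/m\le\frac32$, and the matrices $P_i=2^{j-1}a_ia_i^*/m$, $i\in J$, sum to at most $I$. Theorem \ref{thm:signs} applies to them, and to the restriction of $\mathcal F$ to $J$, with $\delta_j=2C_1Kn2^j/m$. Let $J_\pm=\{i\in J:\sigma_i=\pm1\}$. Since $2\sum_{J_\pm}h_i=\sum_J(1\pm\sigma_i)h_i$,
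\[
e(J_\pm,j+1)\le e(J,j)+2C\sqrt{\delta_j}.
\]
The increments grow geometrically. After $j$ rounds of splitting, every part therefore has $e(J,j)\le C_2\sqrt{Kn2^j/m}$, provided that this bound is at most $\frac12$.

Let $j\ge0$ be the largest integer for which the bound is at most $\eps/4$. If there is none, then $m<16C_2^2Kn/\eps^2$ and the trivial partition works. Otherwise maximality gives $|J|\le\frac32m2^{-j}\le48C_2^2Kn/\eps^2$. Finally, $\rho=2^j|J|/m$ satisfies $|\rho-1|\le\eps/4$, and $|\rho\av_Jh-\av h|\le\eps/4$. Hence $|\av_Jh-\av h|\le\eps/(2\rho)\le\eps$ for all $h\in\mathcal H$.
\end{proof}

By Example \ref{ex:lower}, the order $n/\eps^2$ cannot be improved.

\subsection{Matrices without Assumption B}
Long rows can be cut into shorter parallel ones. This removes Assumption B, at the price of rescaling rows.

\begin{theorem}\label{thm:general}
Let $A$ be any nonzero real or complex $m\times n$ matrix.
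\begin{enumerate}
\item[(1)] For $\eps\in(0,1)$ there are weights $w_i\ge0$, at most $Cn/\eps^2$ of them nonzero, such that $\big|\sum_i(w_i-1)|a_i^*Ma_i|\big|\le\eps\norm A^2\norm M_*$ for all Hermitian $M$.
\item[(2)] Let $p\in\{1,2\}$. Suppose that $A$ has $p$-AGP with constants $\mu_1,\mu_2$ and $p$-ARP of integer order $L=sm$ for $\psi$. Let $0<\zeta<\min(s,1-\psi)$. Then there is a matrix with $k\le C(\zeta,\mu_2/\mu_1)\,n$ rows, each a positive multiple of a row of $A$ (repetitions allowed), that has $p$-AGP with constants $(1-\zeta)\mu_1$ and $(1+\zeta)\mu_2$, and $p$-ARP of order $(s-\zeta)k$ for $\psi+\zeta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (2), scaling so that $\mu_2=1$. Given a probability vector $q$, put
\[
k_i=1+\lfloor\zeta mq_i/2\rfloor\ge\zeta mq_i/2,\qquad\tilde m=\sum_ik_i\le(1+\zeta/2)m .
\]
Form $\tilde A$ by replacing $a_i$ with $k_i$ copies of $\tilde a_i=(\tilde m/(mk_i))^{1/p}a_i$. Up to a common factor, this divides each $Z_i^{(p)}$ into equal parts, and it leaves the average unchanged. So $\tilde A$ has the same growth constants. It also has $p$-ARP of order $L$ for $\psi$, because any $L$ new rows come from at most $L$ old ones. Note that $L/\tilde m\ge s-\zeta/2$.

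For $p=2$, the growth property with $y=0$ gives $A^*A\preceq mI$, and hence $\tilde A^*\tilde A\preceq\tilde mI$. Take $q_i=\norm{a_i}^2/\norm A_F^2\ge\norm{a_i}^2/(mn)$. Then $\norm{\tilde a_i}^2\le4n/\zeta$, so $\tilde A$ satisfies B with $K=4/\zeta$.

For $p=1$, the growth property gives $\norm{Ax}_1\le m\norm x$. By the little Grothendieck theorem \cite[Section 5]{Pi}, there is then a probability vector $q'$ with
\[
\sum_i|a_i^*x|^2/q_i'\le2m^2\norm x^2\qquad\forall\,x,
\]
where $0/0=0$. Summing over an orthonormal basis and applying Cauchy--Schwarz gives $\sum\norm{a_i}\le m\sqrt{2n}$. Take $q_i=\frac12(q_i'+\norm{a_i}/\sum_j\norm{a_j})$. Then
\[
\frac{\|\tilde Ax\|^2}{\tilde m}=\frac{\tilde m}{m^2}\sum_i\frac{|a_i^*x|^2}{k_i}\le\frac{16}\zeta\norm x^2,
\qquad\norm{\tilde a_i}\le\frac{8\sqrt{2n}}\zeta .
\]
Thus $(\sqrt\zeta/4)\tilde A$ satisfies B with $K=8/\zeta$.

In both cases the matrix satisfying B has lower growth constant $\tilde\mu_1\ge\sqrt\zeta\mu_1/4$. Choose $\eps\le\zeta/2$ with $\eps_p\le\zeta\tilde\mu_1/2$. Take one block from Theorem \ref{thm:partition}, apply Theorem \ref{thm:inherit}, and undo the scaling. This proves (2).

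For (1), scale so that $\norm A^2=m$, and use the construction for $p=2$ with $\zeta=1$. Let $J$ be a block for $\tilde A$ with tolerance $\eps$, and suppose it contains $n_i$ copies of $\tilde a_i$. Then \eqref{eq:adp1} is the required inequality with $w_i=\tilde mn_i/(k_i|J|)$.
\end{proof}

\section{Sharpness}
Convergence rates for algorithms that solve \eqref{eq:fp} often rest on linear growth of the objective away from its minimizers \cite{DR}. Every block retains this growth.

\begin{theorem}\label{thm:sharp}
Let $A$ satisfy Assumption B, and let $A$ and $\eps$ satisfy the hypotheses of Theorem \ref{thm:inherit}. Let $J$ be any block from Theorem \ref{thm:partition}. If $|A_Jx_*|^p-b$ has at most $(s-\eps)|J|$ nonzero entries, then, with $\kappa$ as in \eqref{eq:growth},
\[
f_{p,J}(x)-\min f_{p,J}\ge\kappa\big(\norm{x_*}/\sqrt2\big)^{p-1}\operatorname{dist}(x,\operatorname{argmin}f_{p,J})\qquad\forall\,x .
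\]
\end{theorem}
\begin{proof}
By Theorem \ref{thm:inherit} the distance equals $\phi_1(x,x_*)$, so the case $p=1$ is \eqref{eq:growth}. For $p=2$, multiply $x$ by a phase so that $c=x^*x_*\ge0$. Then
\[
2\phi_2^2=2\norm x^4+2\norm{x_*}^4-4c^2\ge\norm{x-x_*}^2\norm{x+x_*}^2\ge\phi_1^2\norm{x_*}^2,
\]
and \eqref{eq:growth} applies again.
\end{proof}

ADP also preserves the usual $\ell_2$ stability constant. This gives the discretization theorem announced in the introduction.

\begin{theorem}\label{thm:frame}
Let $a$ be a random vector in $\F^n$ with $\E aa^*=I$ and $\norm a^2\le Kn$. Suppose that $\E(|a^*x|-|a^*y|)^2\ge\ell^2\phi_1(x,y)^2$ for all $x,y$. For every $\eps\in(0,1)$ there are $k\le CKn/\eps^2$ values $a_1,\dots,a_k$ of $a$, not necessarily distinct, such that
\[
(\ell^2-\eps)\,\phi_1(x,y)^2\le\frac1k\sum_{i=1}^k\big(|a_i^*x|-|a_i^*y|\big)^2\le(1+\eps)\,\phi_1(x,y)^2\qquad\forall\,x,y .
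\]
\end{theorem}
\begin{proof}
By the uniform law of large numbers, some finite sample reproduces $\E|a^*Ma|$ to within $\eps/9$ on the compact set $\norm M_*\le1$. After division by $\sqrt{1+\eps/9}$, the sample satisfies B. Take one block with tolerance $\eps/9$ and restore the scale. Then
\begin{equation}\label{eq:sample}
\Big|\frac1k\sum_i|a_i^*Ma_i|-\E|a^*Ma|\Big|\le\frac\eps3\norm M_* .
\end{equation}
The upper bound follows from $M=(x-\omega y)(x-\omega y)^*$.

For the lower bound, put $M_\vartheta=\frac12(e^{\mathrm i\vartheta}xy^*+e^{-\mathrm i\vartheta}yx^*)$. Then $\norm{M_\vartheta}_*\le\norm x\norm y$ and
\[
|a^*x|\,|a^*y|=\frac14\int_0^{2\pi}|a^*M_\vartheta a|\,d\vartheta .
\]
In the real case we use $|a^*x||a^*y|=|a^*M_0a|$ instead. Expanding the square and applying \eqref{eq:sample}, we find that the sample mean of $(|a^*x|-|a^*y|)^2$ is within
$\frac\eps3(\norm x^2+\norm y^2+\pi\norm x\norm y)\le\eps(\norm x^2+\norm y^2)$
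of its expectation. This proves the lower bound when $x\perp y$.

The reduction to orthogonal pairs is due to \cite{AAFG}, and we recall it. Assume $x^*y\ge0$ and $x\ne y$. Put $u=(x+y)/2$, $v=(x-y)/2$ and $\rho=\norm v/\norm u\le1$. The vectors $\rho u\pm v$ are orthogonal and have the same $\phi_1$ distance as $x$ and $y$. For scalars $U,V$, not both zero,
\[
\big||\rho U+V|-|\rho U-V|\big|=\frac{4|\operatorname{Re}\bar UV|}{|U+V/\rho|+|U-V/\rho|}.
\]
The denominator is an even convex function of $1/\rho$, so this expression is nondecreasing in $\rho$. Replacing $x,y$ by $\rho u\pm v$ therefore increases no term of the sum.
\end{proof}

\section{Concluding Remarks}
In \cite{ABH} the Gaussian hypothesis produces the growth and range properties, and it also keeps the number of rows linear in $n$. Theorem \ref{thm:general} shows that the second role is unnecessary: once a matrix has both properties, $O(n)$ rescaled rows retain them. As in \cite{ABH}, the guarantee holds for all signals and all outlier supports at once.

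Three limitations remain. First, the proof gives no polynomial-time method for finding the signs, so Theorem \ref{thm:general}(1) strengthens only the existence part of \cite{BSS}. Second, for $p=1$ an additive error $\eps$ in Lemma \ref{lem:mean} costs $O(Kn/\eps^4)$ rows, and we do not claim that this exponent is optimal. Third, the error in \eqref{eq:adp1} is additive. In general it cannot be made relative, since fewer than $n(n+1)/2$ rows always annihilate a nonzero Hermitian matrix.

\section{Appendix}\label{sec:app}
It remains to prove Lemmas \ref{lem:density}, \ref{lem:polar} and \ref{lem:round}.

\medskip\noindent
{\bf Proof of Lemma \ref{lem:density}}:
For a symmetric matrix $S$, let $D(S)=(\det S)^2$ if $S\succ0$, and $D(S)=0$ otherwise. This function is $C^1$, with gradient $2D(S)S^{-1}$ on the positive definite cone and zero elsewhere. For symmetric $Q$ put
\[
S(y)=Q-\sum_iy_iP_i,\qquad\Psi(Q)=e^{-2\tr Q/\sqrt\delta}\int D(S(y))\,d\gamma(y).
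\]
The function $D(S)e^{-2\tr S/\sqrt\delta}$ is bounded and vanishes at infinity, and $\exp(-2\sum y_i\tr P_i/\sqrt\delta)$ is $\gamma$-integrable. By dominated convergence, $\Psi(Q)\to0$ as $\norm Q\to\infty$. Since $\Psi(I)>0$, the function $\Psi$ has a maximizer, which we fix as $Q$.

Let $f$ be proportional to $D(S(y))$, with $\int f\,d\gamma=1$, and let $\E$ denote expectation under $f\,d\gamma$. The condition $\nabla\Psi(Q)=0$ says that
\[
G:=\E S^{-1}=\delta^{-1/2}I .
\]
Where $f>0$ we have $\partial_if=-2f\tr(P_iS^{-1})\le0$. Thus $\int|\partial_if|\,d\gamma=2\tr P_i/\sqrt\delta\le2\sqrt\delta$, and $f$ is a $2\sqrt\delta$-density. Gaussian integration by parts gives $\E y_i=\int\partial_if\,d\gamma\le0$. We claim that
\begin{equation}\label{eq:dyson}
\E S\preceq G^{-1}+\sum_iP_iGP_i .
\end{equation}
Since $\sum P_i^2\preceq\delta I$, the claim gives $\E S\preceq2\sqrt\delta\,I$. The lemma follows, because $f(y)>0$ implies
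\[
\sum y_iP_i\prec Q=\E S+\sum(\E y_i)P_i\preceq2\sqrt\delta\,I .
\]

To prove \eqref{eq:dyson}, let $V(y)=\frac12\norm y^2-2\log\det S(y)$ on $\Omega=\{y:S(y)\succ0\}$. This function is smooth and strongly convex, and it tends to infinity at $\partial\Omega$. For $R>\min V$, the set $\Omega_R=\{V<R\}$ is therefore bounded and convex, has smooth boundary, and has closure in $\Omega$. Put $W=e^{-V}S^{-1}$. We show that every $u\in H^1(\Omega_R;\R^n)$ satisfies
\begin{equation}\label{eq:poincare}
\min_{c\in\R^n}\int_{\Omega_R}\ip{W(u-c)}{u-c}\le\sum_i\int_{\Omega_R}\ip{W\partial_iu}{\partial_iu}.
\end{equation}

Minimize the right side subject to $\int Wu=0$ and $\int\ip{Wu}u=1$. By Rellich's theorem the minimum $\lambda$ is attained, and it suffices to show $\lambda\ge1$. A minimizer solves
\[
\mathcal Lu:=\Delta u+\sum_i\Gamma_i\partial_iu=-\lambda u,\qquad\partial_\nu u=0\text{ on }\partial\Omega_R,
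\]
where $\nu$ is the outer normal and $\Gamma_i=W^{-1}\partial_iW=-(\partial_iV)I+P_iS^{-1}$. The principal part is the scalar Laplacian, so regularity for the Neumann problem makes $u$ smooth up to the boundary.

Write $u_j=\partial_ju$. Differentiating the equation gives $\mathcal Lu_j+\sum_i(\partial_j\Gamma_i)u_i=-\lambda u_j$. Pair this with $Wu_j$, sum over $j$, and integrate by parts using $W\mathcal Lv=\sum_i\partial_i(W\partial_iv)$:
\begin{equation}\label{eq:bochner}
\begin{aligned}
\lambda\sum_j\int\ip{Wu_j}{u_j}={}&\sum_{i,j}\int\ip{W\partial_iu_j}{\partial_iu_j}
-\sum_j\int_{\partial\Omega_R}\ip{W\partial_\nu u_j}{u_j}\\
&-\sum_{i,j}\int\ip{W(\partial_j\Gamma_i)u_i}{u_j}.
\end{aligned}
\end{equation}
The first term on the right is nonnegative. For the second, the gradient of each component $u^b$ is tangent to the boundary. Differentiating $\partial_\nu u^a=0$ along $\nabla u^b$ gives
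\[
-\sum_j\ip{W\partial_\nu u_j}{u_j}=\sum_{a,b}W_{ab}\,\mathrm{II}(\nabla u^a,\nabla u^b)\ge0,
\]
since $W\succ0$ and the second fundamental form $\mathrm{II}$ of a convex domain is positive semidefinite.

For the third term, set $\tilde P_i=S^{-1/2}P_iS^{-1/2}$ and $\tilde u_i=S^{-1/2}u_i$, and define the tensor $H_{abc}=\sum_i(\tilde P_i)_{ab}(\tilde u_i)_c$. We have
\[
\partial_j\Gamma_i=-(\partial_i\partial_jV)I+P_iS^{-1}P_jS^{-1},\qquad
\partial_i\partial_jV=\mathbf 1\{i=j\}+2\tr(\tilde P_i\tilde P_j).
\]
Therefore
\begin{align*}
-e^V\sum_{i,j}\ip{W(\partial_j\Gamma_i)u_i}{u_j}
&=\sum_i\norm{\tilde u_i}^2+2\sum_{i,j}\tr(\tilde P_i\tilde P_j)\ip{\tilde u_i}{\tilde u_j}-\sum_{i,j}\tilde u_j^T\tilde P_i\tilde P_j\tilde u_i\\
&=\sum_i\norm{\tilde u_i}^2+2\sum_{a,b,c}H_{abc}^2-\sum_{a,b,c}H_{abc}H_{bca}\ \ge\ \sum_i\norm{\tilde u_i}^2,
\end{align*}
by Cauchy--Schwarz. The right side of \eqref{eq:bochner} is thus at least $\sum_j\int\ip{Wu_j}{u_j}$, which is positive because $u$ is not constant. Hence $\lambda\ge1$, and \eqref{eq:poincare} holds.

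Finally, apply \eqref{eq:poincare} to $u(y)=S(y)v$ for a fixed vector $v$. Let $\E_R$ be expectation conditioned on $\Omega_R$, and let $G_R=\E_RS^{-1}$. The minimum is attained at $c=G_R^{-1}v$, and the inequality becomes
\[
v^T(\E_RS-G_R^{-1})v\le\sum_iv^TP_iG_RP_iv .
\]
Both $S$ and $S^{-1}$ are integrable under $f\,d\gamma$, so letting $R\to\infty$ proves \eqref{eq:dyson}.
\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:polar}}:
Write $w=(r,d)$, and let $R_j$ change the sign of $d_j$. Starting from $F_0=F$, define for $j=1,\dots,m$
\[
F_j(w)=\begin{cases}\max\{F_{j-1}(w),F_{j-1}(R_jw)\},&d_j\le0,\\ \min\{F_{j-1}(w),F_{j-1}(R_jw)\},&d_j>0.\end{cases}
\]
The two formulas agree on $d_j=0$, so local Lipschitz continuity and polynomial growth are preserved. On each pair $\{w,R_jw\}$, the values of $F_j$ are a permutation of those of $F_{j-1}$. For almost every pair the same is true of the absolute value of each partial derivative. Here we use that two Lipschitz functions have equal gradients almost everywhere on the set where they coincide. Since $\gamma$ is invariant under $R_j$, each $F_j$ is an $\eta$-density.

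We show by induction that $F_j(w)>0$ implies
\[
\ip r\theta+\sum_{i\le j}d_i|t_i|+\sum_{i>j}d_it_i\le c\qquad\forall(\theta,t)\in\mathcal T .
\]
If $d_j\le0$, the inequality for $j-1$ holds at one of $w$ and $R_jw$. This is enough, because $d_j|t_j|\le\pm d_jt_j$ for both signs. If $d_j>0$, it holds at both points, and $d_j|t_j|$ equals one of $\pm d_jt_j$. Take $F^*=F_m$.
\hfill$\square$

\medskip\noindent
{\bf Proof of Lemma \ref{lem:round}}:
We follow \cite{KL}. For the induction, allow probability densities $h$ with finite mean $\bar x$ on $\R^k\times\{0,1\}^l$, for any $l\ge0$, and extend the $v_i$ by zeros. We show that if $\frac12\norm{h-h(\cdot+6v_i)}_{L_1}\le\frac13$ for all $i$, then $\bar x+\sum\sigma_iv_i\in\operatorname{conv}\{h>0\}$ for some signs. For $m=0$ this holds because, in finite dimensions, a mean lies in the convex hull of every set of full measure.

For $m\ge1$, put $v=v_m$ and add one binary coordinate:
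\[
h'(x,0)=\tfrac12\max\{h(x+3v),h(x-3v)\},\qquad h'(x,1)=\tfrac12\min\{h(x+3v),h(x-3v)\}.
\]
This is a probability density with mean $(\bar x,\beta)$, where $\beta\ge\frac12(1-\frac13)=\frac13$. Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $h'$ satisfies the hypothesis for $v_1,\dots,v_{m-1}$. By induction there are signs such that, with $x'=\bar x+\sum_{i<m}\sigma_iv_i$, the point $(x',\beta)$ is a convex combination $\sum_j\lambda_j(x_j,b_j)$ of points where $h'>0$.

If $b_j=1$, then $h$ is positive at both points $x_j\pm3v$. If $b_j=0$, it is positive at $x_j+3\omega_jv$ for some sign $\omega_j$. Put $\alpha=3\sum_{b_j=0}\lambda_j\omega_j$. Since $\sum_{b_j=1}\lambda_j=\beta$, we have $x'+tv\in\operatorname{conv}\{h>0\}$ whenever $|t-\alpha|\le3\beta$. As $|\alpha|\le3(1-\beta)\le2$ and $3\beta\ge1$, this interval contains $1$ or $-1$. That value is $\sigma_m$.
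\hfill$\square$

\noindent{\small $^\dagger$Cited from memory, for attribution only. No proof above relies on these preprints.}

\end{document}
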